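# The Cost of Duration Gaps in Option-Based Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lefebvre and Durand (2026) bound the loss from planning with options in a maximum-likelihood model by a term proportional to the longest option duration. We determine the worst case of this loss. Suppose that rewards lie in $[0,1]$, every decision has the same cost $0<C\le 1/4$, one-step options are available, $H=1/(1-\gamma)\ge100$, and the model uses $n\ge H^2$ samples per state–action pair. Up to factors polylogarithmic in $n$ and in the numbers of states and options, the worst-case loss is

$$\sqrt{H^3/n}+C\rho H^2/n,$$

where $\rho$ is the largest ratio between two *consecutive* discounted durations. The lower bound holds for every such set of durations, on instances of polynomial size. When $\rho\le2$, the planner therefore attains the rate of a flat MDP however long its options are. When the only durations are $1$ and $H$, it can lose $\Omega(H)$ at $n=H^2$ and $C=1/4$. Adding intermediate durations reduces this to $\tilde O(\sqrt H)$.

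---

A deliberation cost encourages an agent to commit to an option for many steps (Harb et al., 2018). Lefebvre and Durand (2026) ask what such commitments cost when the agent plans in an estimated model. Their bound on the statistical error grows linearly with the longest admissible duration, which leads them to treat a cap on durations as a regularizer.

They give no lower bound, so it is unclear whether durations affect the error at all. Without options, planning in the estimated model is minimax optimal, with loss $\tilde O(\sqrt{H^3/n})$ (Agarwal et al., 2020). One might hope to improve their bound all the way to this rate.

We show that the answer depends on the spacing of the durations. A long option can carry the identity of a sample back to the state where it was drawn, so the planner overvalues states that appear in its data. The error is large only if the planner accepts a risky commitment. It will not do so when a slightly shorter option is available.

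**Contributions** We work with a constant deliberation cost and assume that one-step options are available. For every set of durations with a large gap, we construct an instance on which the planner overfits (Theorem 3.1). For $n\ge H^2$, we prove a matching upper bound with only polylogarithmic dependence on the numbers of states and options (Theorem 3.2). It follows that enlarging the option class can reduce the worst-case loss by a polynomial factor (Corollary 3.4).

## 1. Background

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with known rewards in $[0,1]$ and horizon $H=1/(1-\gamma)\ge2$. The letter $c$ denotes universal positive constants.

**Options** We use the option class $\mathcal O=\Pi\times B$ of Lefebvre and Durand, a special case of the framework of Sutton et al. (1999). Here $\Pi$ is a finite set of deterministic policies and $B\subset(0,1]$ is a finite set of *rates*. An option $o=(\pi_o,\beta_o)$ can start anywhere, follows $\pi_o$, and stops after each step with probability $\beta_o$. A meta-policy $\mu$ pays $C$ each time it selects an option.

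For a kernel $P'$, write $(P'U)(s,o)=\sum_xP'(x\mid s,\pi_o(s))U(x,o)$. The optimal values solve

$$\begin{aligned}Q(s,o)&=R(s,\pi_o(s))+\gamma(P'U)(s,o),\\ V(s)&=\max_oQ(s,o)-C,\\ U(s,o)&=\beta_oV(s)+(1-\beta_o)Q(s,o).\end{aligned}\tag{1}$$

Thus $U(s,o)$ is the value of arriving at $s$ while running $o$.

**Commitment loss** A threshold $\beta_{\rm eval}\in B$ restricts the planner to the class $\mathcal O_{\rm eval}$ of options with rate at least $\beta_{\rm eval}$. Let $\widehat P$ be the empirical kernel from $n$ independent samples per state–action pair. The *plug-in planner* returns any meta-policy $\hat\mu$ that is optimal for $\widehat P$ over $\mathcal O_{\rm eval}$. Its *variance term* is

$$\mathcal V=\|V^\star-V^{\hat\mu}\|_\infty,$$

where both values are computed in $M$ and $V^\star$ is optimal over $\mathcal O_{\rm eval}$. The *commitment loss* compares with the optimum over all of $\mathcal O$ instead. It is at least $\mathcal V$, with equality when $\beta_{\rm eval}=\min B$.

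Lemma 3.1 of Lefebvre and Durand states that, with probability $1-\delta$,

$$\mathcal V=O\!\left(\frac{H^2}{\beta_{\rm eval}}\sqrt{\frac{|\mathcal S|+\log(|\mathcal S||\mathcal A|/\delta)}{n}}\right).\tag{2}$$

This improves on the trivial bound $O(H)$ only when $n$ is at least of order $H^2$.

## 2. Duration Gaps in Option-Based SMDPs

**Assumption 2.1.** The cost $C\in[0,1]$ is constant, and $1\in B$.

**Definition 2.2** (Gap ratio). The *discounted duration* of rate $b$ is $\tau(b)=1/(1-\gamma(1-b))$. The *gap ratio* $\rho$ is the maximum of $\tau(b)/\tau(b^+)$ over consecutive rates $b<b^+$ of $\mathcal O_{\rm eval}$. If there is only one rate, set $\rho=1$.

We always have $1\le\rho\le\min\{H,1/\beta_{\rm eval}\}$. The rates $\{\beta_{\rm eval},1\}$ attain the upper limit within a factor of two. The evenly spaced grids in the experiments of Lefebvre and Durand have $\rho\le2$.

The gap ratio controls how much an optimal agent regrets being committed. Define

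$$D(s,o)=V(s)+C-U(s,o)\ge0,$$

the gain from a free decision on arrival at $s$.

**Lemma 2.3** (Regret of commitment). *Under Assumption 2.1, fix any kernel and an option $o$ that is optimal at $S_0$. If $T$ is its random duration, then*

$$\mathbb E\sum_{t=1}^{T}\gamma^tD(S_t,o)\le c\,(1+C\rho\log H)\,\tau(\beta_o).$$

The proof compares $o$ with the same policy at the next higher rate (see Appendix A). Per unit of discounted time, the bound depends on the durations only through $\rho$.

## 3. Tight Bounds on the Loss from Model Error

### 3.1. Lower Bound

**Theorem 3.1** (Overfitting across a gap). *Under Assumption 2.1, fix $\gamma$, $B$ and $\beta_{\rm eval}$ with $\rho\ge2^{25}$. Let $0<C\le1/4$ and $n\ge16H\log(40n)$. There is an instance with four actions, $O(n^2H)$ states and $O(n^2)$ intra-option policies on which, with probability at least $0.9$,*

$$\mathcal V\ge2^{-15}\,CH\min\{1,\rho H/n\}.$$

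In the instance (see Appendix B), a hub leads to one of many identical doors. Behind each door is a room that returns the agent to the hub at a random time. Waiting there with a short option is too expensive, so the agent returns while running a long option specific to that door. This option revisits the hub about $\tau(b)$ times and succeeds if it draws its own door.

In the empirical model, only doors that occur in the data can be drawn. Those doors look better by order $C\rho H/n$. The planner therefore pays to redraw until it finds one, which in the true MDP almost never happens.

### 3.2. Upper Bound

**Theorem 3.2** (Variance term). *Under Assumption 2.1, let $n\ge H^2$ and $L=\log(n|\mathcal S||\mathcal O_{\rm eval}|/\delta)$. With probability at least $1-\delta$,*

$$\mathcal V\le cL^{c}\left(\sqrt{\frac{H^3}{n}}+\frac{C\rho H^2}{n}\right).$$

The usual proof for flat MDPs summarizes the effect of a state's samples by one number, the value of that state. With options there is one such number per option. We instead use Lemma 2.3 to bound how much a sample can raise the value of its own next state. A chaining argument over additional, imaginary samples controls the remaining error (see Appendix C).

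### 3.3. Consequences for Option Design

**Corollary 3.3** (Worst-case rate). *Under Assumption 2.1, let $0<C\le1/4$, $H\ge100$ and $n\ge H^2$, and fix $B$ and $\beta_{\rm eval}$. Let $\mathcal V^\star$ be the supremum of the $0.9$-quantile of $\mathcal V$ over instances with $|\mathcal S|,|\Pi|\le n^4$. Up to a factor polylogarithmic in $n|B|$,*

$$\mathcal V^\star\asymp\sqrt{H^3/n}+C\rho H^2/n.$$

The factor $1/\beta_{\rm eval}$ in (2) thus reflects a real effect when the rates are $\{\beta_{\rm eval},1\}$ and $\beta_{\rm eval}\ge1/H$. However, it multiplies $C/n$, and that term dominates only when $n\le C^2\rho^2H$. If the full set $B$ has $\rho\le2$, no threshold improves the worst-case commitment loss by more than logarithmic factors.

**Corollary 3.4** (More options, less overfitting). *Let $H=2^j$ with $j\ge26$, $n=H^2$ and $C=1/4$.*

1. *For $B=\{1/H,1\}$, there is an instance of size polynomial in $H$ on which, with probability at least $0.9$, both thresholds have commitment loss at least $2^{-18}H$.*
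2. *For $B=\{1/H,2/H,4/H,\dots,1\}$, the unrestricted planner has commitment loss at most $cL^c\sqrt H$ on every instance, with probability at least $1-\delta$.*

Both corollaries are proved in Appendix D. In the second case the planner keeps its longest options and competes with a stronger benchmark, yet its worst-case loss is smaller.

## 4. Related Work

**Options and model error** Jiang et al. (2015) study shorter planning horizons as regularizers, and Harutyunyan et al. (2019) study the bias–variance effect of discounting within options. The model and the loss considered here are those of Lefebvre and Durand (2026). Khetarpal et al. (2021) analyze planning from samples of whole options, while Fruit and Lazaric (2017) prove upper and lower bounds on online regret with options. We know of no earlier bound on plug-in loss in terms of the spacing of durations.

**Plug-in planning** For flat MDPs, Azar et al. (2013) obtain the rate $\sqrt{H^3/n}$ for large $n$. Agarwal et al. (2020) extend it to $n\ge H^2$, up to logarithms. Li et al. (2020) cover the full range using perturbed rewards, and Zurek and Chen (2024) remove the perturbation. Theorem 3.1 shows that this rate does not extend to options in general. Our Lemma C.2 is a form of the total-variance argument used in these works.

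**Stability** Our example resembles overfitting in adaptive data analysis (Dwork et al., 2015), with the planner as the analyst. Our dyadic chaining is modeled on Feldman and Vondrák (2019) and Bousquet et al. (2020). Their uniform-stability bound supplies a preliminary estimate. To obtain the dependence on $\rho$, we work with one-sided and mean-square stability.

## 5. Conclusion

With a constant deliberation cost, one-step options and $n\ge H^2$, durations affect the worst-case variance term only through the gap ratio, up to logarithms. Filling the gaps removes this effect without discarding any long option.

**Limitations and future work** The lower bound concerns the plug-in planner, not all learning algorithms, and its constants are large. The upper bound need not improve on (2) for exponentially large $\Pi$. We do not settle the rate for $n<H^2$ or for non-constant costs, and we do not treat input drift.

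## A. Proof of Lemma 2.3

Throughout the appendices, options range over $\mathcal O_{\rm eval}$ and $J=V+C=\max_oQ(\cdot,o)$. Note that $U(s,o)\le J(s)-\beta_oC$.

Fix $\pi$ and let $K$ be $\gamma$ times its transition matrix. Write $Q_b,U_b,D_b$ for the functions associated with $(\pi,b)$. Let $\mathsf R_b=\sum_{t\ge0}(1-b)^tK^t$, whose rows sum to $\tau(b)$. By (1),

$$U_b-U_{b'}=(b-b')(V-Q_b)+(1-b')K(U_b-U_{b'}),$$

and hence

$$U_b-U_{b'}=(b-b')\,\mathsf R_{b'}(V-Q_b).\tag{3}$$

Let $o=(\pi,b)$ be optimal at $s$ and put $\tau=\tau(b)$. We must bound $K\mathsf R_bD_b(s)$. If $b=1$, then $D_b=C$ and we are done.

Otherwise let $b^+$ be the next rate and $d=J-Q_{b^+}\in[0,2H]$. Equation (3) gives $U_{b^+}-U_b=(b^+-b)\mathsf R_b(d-C)$. Optimality gives $K(U_{b^+}-U_b)(s)\le0$. Since also $D_{b^+}\le C+d$, we obtain

$$K\mathsf R_bd(s)\le C\tau,\qquad D_b\le C+d+(b^+-b)\mathsf R_bd.$$

Therefore

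$$K\mathsf R_bD_b(s)\le2C\tau+(b^+-b)\sum_{t\ge0}(t+1)(1-b)^tK^{t+1}d(s).$$

Take $t_0=\lceil c\tau\log H\rceil$. The terms with $t<t_0$ sum to at most $t_0C\tau$. For large $c$, the others sum to at most $2H\sum_{t\ge t_0}(t+1)(1-1/\tau)^t\le1$, because $\tau\le H$. The lemma follows from $\gamma(b^+-b)\tau\le\rho$ and $\gamma\ge1/2$. ∎

## B. Proof of Theorem 3.1

Let $b<b^+$ attain $\rho$. Put $\lambda=1/\tau(b)$, $\bar\lambda=1-\lambda=\gamma(1-b)$, and

$$\Delta=\frac{C\rho\lambda H}{4},\qquad\phi=\frac{\Delta}{n\lambda}=\frac{C\rho H}{4n},\qquad\eta=\min\{C/2,\;2^{-11}\phi\}.$$

We have $\max\{b,1/H\}\le\lambda\le1/\rho\le2^{-25}$. Hence $2^{23}C\le\Delta\le H/16$ and $n\lambda\ge16$. Define $A_0$ by

$$A_0=-bC+\bar\lambda(1-b)(-\lambda\Delta+\gamma\bar\lambda A_0).\tag{4}$$

Solving gives $A_0=-(bC+\bar\lambda(1-b)\lambda\Delta)/(1-\bar\lambda^3)\in[-\Delta/2,-0.33\Delta]$.

### B.1. The Instance

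We use rewards in $[-1/2,1/2]$, since adding a constant changes no loss. Let $m$ be the least integer with $\gamma^m\le1/2$, so that $\gamma^m\ge0.49$.

There is a hub $h$, and there are three absorbing states $f,g,\bot$ with action-independent rewards. For each $i\le20n^2$ there is a corridor $c_{i,0},\dots,c_{i,m}$. We call $x_i=c_{i,0}$ its *door* and $w_i=c_{i,m}$ its *room*.

| State | Action | Reward | Next state |
|---|---|---|---|
| $h$ | go | $0$ | a uniform door |
| $x_i$ | go | $0$ | $f$ with probability $\lambda$, otherwise $h$ |
| $x_i$ | quit | $0$ | $g$ |
| $x_i$ | retry | $(1+\gamma)C-\eta$ | $h$ |
| $c_{i,k}$, $k<m$ | enter | $r$ | $c_{i,k+1}$ |
| $w_i$ | go | $bC+A_0/H$ | $h$ with probability $1/H$, otherwise $w_i$ |

Every other action at a non-absorbing state *crashes*: it earns $-1/2$ and leads to $\bot$, whose reward is $-1/2$. A crash has $Q\le-H/2$.

The library contains the constant policies $\pi_{\rm retry}$ and $\pi_{\rm enter}$, and one policy $\pi_i$ per door. Policy $\pi_i$ plays *quit* at $x_i$ and in every room other than $w_i$. It plays *go* elsewhere.

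**Rewards at $f$ and $g$** At an absorbing state with zero reward, $V=-C(1+\gamma\beta_{\rm eval}H)\ge-C\lambda H$ and $U(\cdot,o)=\beta_o\tau(\beta_o)V\in[V,V+C]$. A reward $r'$ adds $r'H$ to these values. We can therefore choose rewards in $[-1/2,1/2]$ so that $\gamma U(f,o)=-\Delta$ at rate $b$ and $\max_o\gamma U(g,o)=C$. For every option,

$$\gamma U(f,o)\le-\Delta/2,\qquad0\le\gamma U(g,o)\le C.$$

Quitting shows that every door has value at least $0$, in both the true and the empirical model.

**The corridor reward** Let $\Psi(v)$ be the best value obtainable from a door by starting with $\pi_{\rm enter}$, when a decision in the room is worth $v$. Only $\pi_{\rm enter}$ survives the corridor, and it crashes in the room. Thus $\Psi$ depends on neither the door nor the data.

The function $\Psi$ is a maximum of finitely many affine functions of $(v,r)$, with slopes in $v$ between $0$ and $1/2$. Put $T=(1-\gamma^m)H\in[H/2,0.51H]$. For $v\ge-H/2$ and $r\ge0$,

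$$(r-C)T+\gamma^mv\le\Psi(v)\le rT+\gamma^mv,$$

where the lower bound uses one-step options.

Set $v_0=A_0-(1-b)C\in[-H/8,0)$. Then $\Psi(v_0)$ is negative at $r=0$ and positive at $r=1/2$. Choose $r$ so that $\Psi(v_0)=0$. The chord of $\Psi$ over $[-H/2,v_0]$ has slope at least $\gamma^m-CT/(v_0+H/2)\ge1/8$. By convexity,

$$t/8\le\Psi(v_0+t)\le t/2\qquad(t\ge0).\tag{5}$$

### B.2. The Data

Call a door *seen* if it occurs among the $n$ samples from $(h,\text{go})$. Let $\hat p_i$ be the estimated probability of $x_i\to f$ and $\hat q_i$ that of $w_i\to h$. We work on the following event.

- The hub samples are distinct. This fails with probability at most $1/40$.
- The sum $\xi=\sum_{i\text{ seen}}\hat p_i-n\lambda$ satisfies $|\xi|\le2^{-10}$. Given distinct hub samples, $\xi$ is centered with variance at most $\lambda$, so this fails with probability at most $1/32$.
- Every $\hat q_i$ lies in $[1/(2H),2/H]$. By Chernoff's bound, this fails with probability at most $40n^2e^{-n/(8H)}\le1/40$.

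The event has probability at least $0.9$. In Steps 1–4, all values are optimal values of the empirical model. Let $u\ge0$ be the average of $V$ over seen doors.

### B.3. The Planner's Behavior

**Step 1: the hub uses a one-step option.** Each $(\pi_i,1)$ has $Q(h,\cdot)=\gamma u$, so $J(h)\ge\gamma u\ge0$. The two constant policies crash at $h$.

Suppose that $o=(\pi_i,b')$ with $b'<1$ attains $J(h)$. Then $Q(x_j,o)\le J(h)-\hat p_j\Delta/2$ for $j\ne i$, and $Q(x_i,o)\le C$. The sum of $\hat p_j$ over seen $j\ne i$ is at least $1$. Hence the average of $Q(\cdot,o)$ over seen doors is below $J(h)$. This gives $J(h)<b'\gamma u+(1-b')J(h)$, a contradiction.

Thus $\hat\mu(h)$ has rate one and $V(h)=\gamma u-C$.

**Step 2: long options detect seen doors.** Let $o_i=(\pi_i,b)$ and $A_i=U(h,o_i)$. By (1),

$$A_i=b(\gamma u-C)+\bar\lambda bu+\frac{\bar\lambda(1-b)}n\sum_{j\text{ seen}}Q(x_j,o_i).$$

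Here $Q(x_j,o_i)=-\hat p_j\Delta+(1-\hat p_j)\gamma A_i$ for $j\ne i$, and $Q(x_i,o_i)\in[0,C]$. The coefficient of $A_i$ on the right is

$$\kappa_i=\frac{\bar\lambda^2}{n}\sum_{j\text{ seen},\,j\ne i}(1-\hat p_j),\qquad\text{with}\quad\lambda\le1-\bar\lambda^2\le1-\kappa_i\le4\lambda.$$

Subtracting (4) gives

$$(1-\kappa_i)(A_i-A_0)=b(\gamma+\bar\lambda)u+\frac{\bar\lambda(1-b)}n\Big[-\xi(\Delta+\gamma A_0)+\mathbf 1\{i\text{ seen}\}\,\Gamma_i\Big],$$

where $\Gamma_i=Q(x_i,o_i)+\hat p_i\Delta-(1-\hat p_i)\gamma A_0\ge0.32\Delta$. Since $0\le b(\gamma+\bar\lambda)\le\gamma(1-\bar\lambda^2)$,

$$A_i\ge A_0+\phi/16\quad(i\text{ seen}),\qquad A_i\le A_0+\gamma u+2^{-10}\phi\quad(i\text{ unseen}).\tag{6}$$

**Step 3: seen doors have a high value.** Let $\alpha_i=\gamma H\hat q_i/(1+\gamma H\hat q_i)\in[1/4,2/3]$ and $Y=Q(w_i,o_i)-bC$. Since $U(w_i,o_i)\ge Y$,

$$Y\ge(1-\gamma)A_0+\gamma(1-\hat q_i)Y+\gamma\hat q_iA_i.$$

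It follows that $V(w_i)\ge Y-(1-b)C\ge v_0+\alpha_i(A_i-A_0)$. By (5) and (6), every seen door is worth at least $2^{-9}\phi$. Hence

$$u\ge2^{-9}\phi\ge4\eta,\qquad A_i\le A_0+3u/2\quad(i\text{ unseen}).$$

**Step 4: the planner rejects unseen doors.** Let $i$ be unseen. We claim that every admissible rate $b'$ satisfies

$$\hat q_i\,U(h,(\pi_i,b'))-(1-\hat q_i)(b'-b)C\le\hat q_i(A_0+3u/2).\tag{7}$$

For $b'=b$, this is Step 3. For $b'\ge b^+$, use $U(h,\cdot)\le\gamma u$, $-\Delta\le A_0$, and

$$(1-\hat q_i)(b'-b)C\ge(1-2/H)(\rho-1)\lambda C\ge\hat q_i\Delta.$$

For $b'<b$, apply (3). We have $V-Q\ge-C$ everywhere. At the hub, (6) gives $V(h)-Q(h,o_i)=(V(h)-A_i)/(1-b)\ge\Delta/4$. Moreover $\mathsf R_{b'}(h,h)\ge1/(1-\kappa_i)\ge1/(4\lambda)$. Thus

$$A_i-U(h,(\pi_i,b'))\ge(b-b')\Big(\frac{\Delta}{16\lambda}-CH\Big)\ge2CH(b-b').$$

Together with $\hat q_i\ge1/(2H)$, this proves (7).

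If the optimal option in $w_i$ crashes, then $V(w_i)<v_0$. Otherwise it is some $(\pi_i,b')$, and (7) shows that $\bar Y=J(w_i)-bC$ satisfies

$$\bar Y\le(1-\gamma)A_0+\gamma(1-\hat q_i)\bar Y+\gamma\hat q_i(A_0+3u/2).$$

In both cases $V(w_i)\le v_0+u$.

We now compare the choices at $x_i$, including their decision cost. Entering is worth at most $u/2$ by (5). Quitting is worth at most $0$, and *go* is worth at most $\gamma^2u-C$. The option $(\pi_{\rm retry},1)$ is worth $\gamma^2u-\eta$, which exceeds all three. Longer versions of $\pi_{\rm retry}$ are strictly worse, because they may crash at the hub. Hence $\hat\mu(x_i)=(\pi_{\rm retry},1)$.

**Step 5: the true loss.** By symmetry, all doors have the same true optimal value $v^\star\ge0$. By Steps 1 and 4, $\hat\mu$ has the same true value $v^\star-\ell$ at all unseen doors. The hub reaches a seen door with true probability $1/(20n)\le1/H$. Therefore

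$$v^\star-\ell\le-\eta+\gamma^2\big(v^\star-(1-1/H)\ell\big).$$

This gives $\ell\ge\eta H/3\ge2^{-15}CH\min\{1,\rho H/n\}$. ∎

## C. Proof of Theorem 3.2

Add $1$ to all rewards, so that $R\in[1,2]$ and all values lie in $[0,2H]$. The symbols $\lesssim$ and $\tilde O$ hide a factor $cL^c$. A bound holds *typically* if, for any prescribed constant $c'$, its hidden constants can be chosen to make the failure probability at most $e^{-c'L}$. We intersect only $e^{O(L)}$ such events.

Stars denote optimal values under $P$, and hats denote optimal values under $\widehat P$. Variances and standard deviations are taken over the next state. Define

$$\zeta=\sqrt{H^3/n}\le\sqrt H,\qquad\varepsilon=\frac{H^{3/2}+C\rho H}{n},\qquad\sigma=\mathrm{sd}_P(U^\star)+\mathrm{sd}_P(J^\star)+\sqrt H.$$

Here $\sigma$ is a function of $(s,o)$.

### C.1. Tools

Define

$$(\mathsf S_\mu Y)(s,o)=\beta_oY(s,\mu(s))+(1-\beta_o)Y(s,o),\qquad G^{P',\mu}=(\mathrm{Id}-\gamma\mathsf S_\mu P')^{-1}\mathsf S_\mu.$$

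Row $(x,o)$ of $G^{P',\mu}$ is the discounted state–option occupancy after arriving at $x$ with $o$ running. Its total mass is $H$.

**Lemma C.1.** *If $U_i,\mu_i$ are optimal for $P_i$, then*

$$U_2-U_1\le\gamma G^{P_2,\mu_2}(P_2-P_1)U_1,\qquad|U_2-U_1|\le\max_\mu G^{P_2,\mu}|(P_2-P_1)U_1|.$$

*Proof.* Put $E=P_2(U_2-U_1)+(P_2-P_1)U_1$. Equation (1) gives $\gamma\mathsf S_{\mu_1}E\le U_2-U_1\le\gamma\mathsf S_{\mu_2}E$. Iterate both inequalities. ∎

**Lemma C.2.** *If $0\le Y\le W$, $a\ge0$ and $Y\le\mathsf S_\mu(a+\gamma P'Y)$, then $\gamma G^{P',\mu}\mathrm{Var}_{P'}(Y)\le2W\,G^{P',\mu}a$.*

*Proof.* Factoring a difference of squares gives $Y^2-(\gamma\mathsf S_\mu P'Y)^2\le2W\mathsf S_\mu a$. By Jensen's inequality,

$$\gamma\mathsf S_\mu\mathrm{Var}_{P'}(Y)\le\gamma\mathsf S_\mu P'(Y^2)-Y^2+2W\mathsf S_\mu a.$$

Apply $(\mathrm{Id}-\gamma\mathsf S_\mu P')^{-1}$ and drop the term $-Y^2$. ∎

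Write $\mathrm{av}_N$ and $\mathrm{sd}_N$ for the average and standard deviation over an index set $N$.

**Lemma C.3.** *Let $(y_j)$ be exchangeable and indexed by a disjoint union $I\cup N$, with $|N|=k\le|I|$. Typically,*

$$|\mathrm{av}_Iy-\mathrm{av}_Ny|\lesssim\sqrt{(\mathrm{av}_Iy^2+\mathrm{av}_Ny^2)/k},\tag{8}$$

$$|\mathrm{av}_Iy-\mathrm{av}_Ny|\lesssim\mathrm{sd}_N(y)/\sqrt k+\max_j|y_j|/k.\tag{9}$$

*Proof.* Match $N$ with a uniformly random ordered $k$-subset $N'\subseteq I$. Swapping matched entries preserves the law of $y$. Hoeffding's inequality for random signs therefore gives (8) with $N'$ in place of $I$.

For fixed $y$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$, both

$$\mathrm{av}_{N'}y^2\le4\,\mathrm{av}_Iy^2\quad\text{and}\quad|\mathrm{av}_{N'}y-\mathrm{av}_Iy|\le2\sqrt{\mathrm{av}_Iy^2/k}.$$

Thus (8) holds with at most twice the failure probability.

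For (9), condition on the multiset of entries. Let $\bar y$ be its mean, $v$ its variance and $W=\max_j|y_j|$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963). Applied to $y$ and to $(y-\bar y)^2$, it gives

$$|\mathrm{av}_Ny-\bar y|\lesssim\sqrt{v/k}+W/k,$$

$$v\lesssim\mathrm{av}_N(y-\bar y)^2+W^2/k\lesssim\mathrm{sd}_N(y)^2+W^2/k.$$

Finally, $|\mathrm{av}_Iy-\mathrm{av}_Ny|\le2|\bar y-\mathrm{av}_Ny|$. ∎

**Lemma C.4.** *Let $P'$ be $P$, or a kernel whose rows are empirical laws of at least $n-1$ i.i.d. samples from the corresponding rows of $P$. Let $U',J',\mu'$ be optimal for $P'$. Typically:*

1. *For $F\in\{U^\star,J^\star\}$, we have $|(P'-P)F|\lesssim\sigma/\sqrt n\lesssim1$ and $|\mathrm{Var}_{P'}F-\mathrm{Var}_PF|\lesssim H$.*
2. *For every $\mu$, $G^{P',\mu}\sigma\lesssim H^{3/2}$.*
3. *$\|U'-U^\star\|_\infty+\|J'-J^\star\|_\infty\lesssim\zeta$.*
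4. *If $w$ is row $(x,o)$ of $G^{P',\mu'}$, then $\sum_{s'}\sum_{o'\ne o}w(s',o')(PD^\star)(s',o')\lesssim n\varepsilon$.*

*Proof.* Part 1 follows from Bernstein's inequality for $F$, Hoeffding's inequality for $F^2$, and $n\ge H^2$.

For part 2, both choices of $F$ satisfy $F\ge\gamma\mathsf S_\mu PF$. For $U^\star$, this follows from (1) and $R\ge C$. For $J^\star$, compare with the one-step version of each option. So Lemma C.2 applies under $P'$ to $Y=2H-F$ with $a=2+|(P'-P)F|$. With part 1, it yields $G^{P',\mu}\sigma^2\lesssim H^2$. Now use Cauchy–Schwarz.

Part 3 follows from Lemma C.1 and parts 1–2, since $J=U(\cdot,o)+C$ for any option of rate one.

For part 4, every visit with $o'\ne o$ belongs to a run selected by $\mu'$. These runs have expected total discounted duration at most $H$. Lemma 2.3 therefore bounds the sum with $P'D'$ in place of $PD^\star$ by $\tilde O(H+C\rho H)$. By parts 1 and 3, the replacement costs $\tilde O(H\sqrt H)$. ∎

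### C.2. The Effect of Individual Samples

Fix $(s,o)$, put $a=\pi_o(s)$, and let $p=P(\cdot\mid s,a)$. Let $k_*$ be a power of two in $[H,2H)$, so that $k_*\le n$. Extend the samples $x_1,\dots,x_n$ of $(s,a)$ by independent *ghost samples* $x_{n+1},\dots,x_{n+k_*}\sim p$. Let $\mathbb E'$ denote expectation over the ghosts.

For an index set $I$, let $\nu_I$ be the empirical law of $(x_i)_{i\in I}$. When $|I|\ge n-1$, let $P_I$ be $\widehat P$ with row $(s,a)$ replaced by $\nu_I$. Write $U_I,J_I,D_I$ for its optimal values and $f_I=U_I(\cdot,o)$. Below, $o'$ ranges over options that play $a$ at $s$, and $\sigma(o')=\sigma(s,o')$.

We use only index sets that are intervals with at most one index removed. There are polynomially many. Let $\mathcal G$ be the intersection of all typical events invoked for them, including those of Lemma C.4.

**Lemma C.5** (Adding ghosts). *Let $N$ be a set of $k\ge1$ ghost indices disjoint from $I$. On $\mathcal G$, we have $\|U_{I\cup N}-U_I\|_\infty\lesssim H^2/n$. If a state $x$ is determined by the samples outside $N$, then*

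$$\mathbb E'\big[\mathbf 1_{\mathcal G}\,(f_{I\cup N}(x)-f_I(x))^2\big]\lesssim k\varepsilon^2.$$

*Proof.* We use the following bound of Bousquet et al. (2020). Suppose that a function with values in $[0,W]$ is computed from $m$ i.i.d. samples and changes uniformly by at most $\kappa$ when one sample is replaced. With probability $1-\delta'$, its empirical and true means differ by at most

$$c\big(\kappa\log m\log(1/\delta')+W\sqrt{\log(1/\delta')/m}\big).$$

By Lemma C.1, this applies to $U_I(\cdot,o')$ with $\kappa=2H^2/|I|$, conditionally on the other rows. Thus, typically,

$$|(\nu_I-p)U_I(\cdot,o')|\lesssim1\lesssim\sigma(o')/\sqrt k.\tag{10}$$

Lemma C.4(3) bounds the standard deviations of $U_I(\cdot,o')$, $J_I$ and $D_I(\cdot,o')$ under $p$ by $\tilde O(\sigma(o'))$. Bernstein's inequality and (10) give

$$|(\nu_N-\nu_I)U_I(\cdot,o')|\lesssim\sigma(o')/\sqrt k+H/k.$$

Adding $N$ changes the row by $\theta(\nu_N-\nu_I)$, where $\theta\le k/n$. Lemmas C.1 and C.4(2) now give the first claim:

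$$\|U_{I\cup N}-U_I\|_\infty\lesssim\frac kn\Big(\frac{H^{3/2}}{\sqrt k}+\frac{H^2}k\Big)\lesssim\frac{H^2}n\le1.$$

For a function $F$, put $\xi(F)=\sqrt k\,|(\nu_N-p)F|/\mathrm{sd}_p(F)$, with $0/0=0$. Let $\xi_{o'}=\xi(U_I(\cdot,o'))$ and $\xi_J=\xi(J_I)$. Each has second moment at most $1$ given the samples outside $N$.

*Decrease.* Apply Lemma C.1 with $P_2=P_I$ and $P_1=P_{I\cup N}$. Replacing $U_{I\cup N}$ by $U_I$ inside the residual costs $\tilde O(1)$. With (10), we get

$$f_I(x)-f_{I\cup N}(x)\lesssim\frac{\sqrt k}n\sum_{o'}w(o')\sigma(o')(1+\xi_{o'})\lesssim\sqrt k\,\varepsilon(1+\bar\xi).$$

Here $w(o')$ is the occupancy of $(s,o')$ from $(x,o)$ under $P_I$ and an optimal meta-policy determined by $P_I$. The variable $\bar\xi$ is the average of the $\xi_{o'}$ with weights $w\sigma$. These weights do not depend on the samples in $N$, so $\mathbb E'\bar\xi^2\le1$.

*Increase.* Since $D_I\ge0$, the variable $pD_I-D_I$ is bounded above by $pD_I$. The one-sided Bernstein inequality gives, typically,

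$$(p-\nu_N)D_I(\cdot,o')\lesssim\sigma(o')/\sqrt k+pD_I(\cdot,o')/k.$$

Use $U_I=J_I-D_I$, equation (10), and $pD_I\le pD^\star+\tilde O(\sqrt H)$ to obtain

$$(\nu_N-\nu_I)U_I(\cdot,o')\lesssim\sigma(o')(1+\xi_J)/\sqrt k+pD^\star(\cdot,o')/k.$$

For $o'=o$, use the bound $\tilde O(\sigma(o)(1+\xi_o)/\sqrt k)$ instead. Lemma C.1 with $P_2=P_{I\cup N}$, together with Lemma C.4(2) and (4), gives

$$f_{I\cup N}(x)-f_I(x)\lesssim\sqrt k\,\varepsilon(1+\xi_J+\xi_o).$$

Combining the two directions and taking second moments proves the lemma. ∎

For $m\ge n$ and $j\le m$, define the leave-one-out value $\ell_m(j)=f_{[m]\setminus\{j\}}(x_j)$.

**Lemma C.6** (Self-influence). *On $\mathcal G$, we have $\nu_{[n]}f_{[n]}\le\mathrm{av}_{[n]}\ell_n+\tilde O(\varepsilon)$.*

*Proof.* Let $w_j(o')$ be the occupancy of $(s,o')$ from $(x_j,o)$ under $\widehat P$ and $\hat\mu$. Lemmas C.1 and C.4 give

$$f_{[n]}(x_j)-\ell_n(j)\le\frac\gamma n\sum_{o'}w_j(o')\big[U^\star(x_j,o')-pU^\star(\cdot,o')\big]+\tilde O(H^{3/2}/n).$$

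For $o'\ne o$, the bracket is at most $|J^\star(x_j)-pJ^\star|+pD^\star(\cdot,o')$. By Lemma C.4(2) and (4), the right side is therefore at most

$$\tilde O(\varepsilon)\left(1+\frac{|J^\star(x_j)-pJ^\star|}{\mathrm{sd}_p(J^\star)+\sqrt H}+\frac{|U^\star(x_j,o)-pU^\star(\cdot,o)|}{\sigma(o)}\right).$$

Each fraction averages to $\tilde O(1)$ over $j\le n$, by Lemma C.4(1). ∎

### C.3. Chaining

By Markov's inequality, the real data typically satisfy $\mathbb E'\mathbf 1_{\mathcal G^c}\le n^{-2}$. Fix such data. All quantities below are $O(H)$, so $\mathcal G^c$ contributes $O(\varepsilon)$ to their expectations.

Let $N_k=\{n+1,\dots,n+k\}$ and $f=f_{[n]}$. Put $b_0=\mathrm{av}_{[n]}\ell_n$ and, for $k=1,2,4,\dots,k_*$,

$$b_k=\mathrm{av}_{[n]}\ell_{n+k}+\mathrm{av}_{j\in N_k}\big(f(x_j)-\ell_{n+k}(j)\big).$$

The second term vanishes at $k=1$, so Lemma C.5 gives $\mathbb E'|b_1-b_0|\lesssim\varepsilon$. For $k<k_*$,

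$$\begin{aligned}b_{2k}-b_k={}&(\mathrm{av}_{[n]}-\mathrm{av}_{N_k})\big(\ell_{n+2k}(j)-\ell_{n+k}(j)\big)\\&+\tfrac12(\mathrm{av}_{N_{2k}\setminus N_k}-\mathrm{av}_{N_k})\big(f(x_j)-\ell_{n+2k}(j)\big).\end{aligned}$$

Before conditioning on the data, the first vector is exchangeable over $[n+k]$ and the second over $N_{2k}$. So (8) holds for both on $\mathcal G$.

Each entry is, up to sign, the change in some $f_I(x_j)$ caused by adding at most $2k$ ghosts other than $x_j$. Lemma C.5 bounds its conditional second moment on $\mathcal G$ by $\tilde O(k\varepsilon^2)$. By (8) and Jensen's inequality, $\mathbb E'|b_{2k}-b_k|\lesssim\varepsilon$. Summing over $k$ and using Lemma C.6 gives

$$\nu_{[n]}f\le\mathbb E'b_{k_*}+\tilde O(\varepsilon).\tag{11}$$

Now put $f^\star=U^\star(\cdot,o)$ and $y_j=\ell_{n+k_*}(j)-f^\star(x_j)$. Then

$$b_{k_*}=(\mathrm{av}_{[n]}-\mathrm{av}_{N_{k_*}})y+\nu_{[n]}f^\star+\nu_{N_{k_*}}(f-f^\star).$$

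The vector $y$ is also exchangeable before conditioning. On $\mathcal G$, Lemma C.4(3) gives $\max_j|y_j|\lesssim\zeta$. For ghost indices, Lemma C.5 gives $y_j=(f-f^\star)(x_j)+\tilde O(H^2/n)$. By (9), the first term has conditional expectation at most

$$\tilde O\big(\mathrm{sd}_p(f-f^\star)/\sqrt H+\varepsilon+\zeta/H\big).$$

The last term has conditional expectation $p(f-f^\star)$.

Insert these bounds into (11), and use Lemma C.4(1) and $\zeta/H\le\sigma/\sqrt n$. Write $Z=\widehat U-U^\star$. A union bound over $(s,o)$ shows that, typically,

$$(\widehat P-P)\widehat U\lesssim\frac{\sigma}{\sqrt n}+\varepsilon+\frac{\mathrm{sd}_P(Z)}{\sqrt H}.\tag{12}$$

### C.4. Summing Along the True Trajectory

Let $e=\gamma(\widehat P-P)\widehat U$, $G=G^{P,\hat\mu}$, $\mathcal E=\|Ge_+\|_\infty$ and $z=\|Z\|_\infty\lesssim\zeta$. Equation (1) gives $Z\le\mathsf S_{\hat\mu}(e+\gamma PZ)$. Lemma C.2, applied to $Z+z$ with $a=e_++z/H$, yields

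$$\gamma G\,\mathrm{Var}_P(Z)\le4z(\mathcal E+z).$$

Apply $G$ to the positive part of (12). By Lemma C.4(2) and Cauchy–Schwarz,

$$\mathcal E\lesssim\zeta+H\varepsilon+\sqrt{\zeta(\mathcal E+\zeta)},$$

and hence $\mathcal E\lesssim\zeta+H\varepsilon$.

Finally, $\widehat U-U^{\hat\mu}=Ge$, so $U^\star-U^{\hat\mu}\le z+\mathcal E$. For an option of rate one, the left side is $V^\star-V^{\hat\mu}$. Since $n\ge H^2$ implies $H\varepsilon\le\zeta+C\rho H^2/n$, the theorem follows. ∎

## D. Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3** The upper bound is Theorem 3.2 with $\delta=0.1$.

For the first term of the lower bound, take a start state with two actions and let $\Pi$ consist of the two constant policies. Actions have identical effects at all other states. The first action leads to a state with reward $1$, which moves to a zero-reward sink with probability $q=1/H$ per step. The discounted reward of that state is $v(q)=H/(1+\gamma Hq)$. Put $\kappa=\sqrt{H/n}\le0.1$. The second action leads to an absorbing state with discounted reward $v(q)+H\kappa/10$.

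Deliberation costs are the same on both branches. Since $nq\ge100$, the Berry–Esseen theorem gives $\hat q\le(1-\kappa/2)q$ with probability at least $1/5$. On that event, $v(\hat q)-v(q)\ge\gamma H\kappa/8>H\kappa/10$. The planner then takes the first action and loses at least $\sqrt{H^3/n}/11$.

If $\rho<2^{25}$, this also bounds the second term up to a constant. Otherwise $H\ge\rho\ge2^{25}$, so $n\ge H^2$ implies both $n\ge16H\log(40n)$ and $\rho H/n\le1$. Theorem 3.1 supplies the second term. ∎

**Corollary 3.4** The rates $\{1/H,1\}$ have $\rho\ge H/2\ge2^{25}$. Theorem 3.1 gives loss at least $2^{-18}H$ at threshold $1/H$. At threshold $1$, the extra deliberation cost at any absorbing state of the same instance is $\gamma CH(1-1/H)\ge H/8$.

The dyadic rates have $\rho\le2$, so the second claim follows from Theorem 3.2. ∎
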